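\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title[The critical ratio of the compositional gradient flow]{The critical step size ratio of the perturbed compositional gradient flow: Convergence and universality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The perturbed compositional gradient flow of Hu and Li minimizes a composition $f\circ g$ with an inner step size $\varepsilon$ and an outer step size $\eta$. We determine how large $\varepsilon/\eta$ has to be. Suppose that $\nabla f$ is $L$--Lipschitz, $g$ is $G$--Lipschitz, $f\circ g$ is $\mu$--strongly convex, and the functions $\ip{\nabla f(y)}{g(\cdot)}$ are $\rho$--weakly convex, where $\rho=\infty$ is allowed and $f$ need not be convex. The critical ratio for this class is exactly $\min\{\rho,LG^2-\mu\}$. Above it, the flow converges exponentially fast from every initial point, up to a mean square error $\mathcal{O}(\eta)$. At any ratio below it, every smooth flow on a closed manifold, slowed down and multiplied by a rotation, occurs on an attractor of a problem in the class, and the long--run error does not vanish with $\eta$. The stochastic compositional gradient descent algorithm has the same critical ratio.
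\end{abstract}

\maketitle

\section{Introduction}

The subject of this work is the \textit{perturbed compositional gradient flow} of Hu and Li \cite{HL},
\begin{equation}\label{original}
\left\{\begin{array}{ll}
dy=\varepsilon\,(g(x)-y)\,dt+\varepsilon\,\Sigma_1(x)\,dW^1_t\ , & y(0)=y_0\in\R^m\ ,\\
dx=-\eta\,J(x)\nabla f(y)\,dt+\eta\,\Sigma_2(x,y)\,dW^2_t\ , & x(0)=x_0\in\R^n\ .
\end{array}\right.
\end{equation}
Its purpose is to minimize $F=f\circ g$. The maps $f:\R^m\to\R$ and $g:\R^n\to\R^m$ are twice continuously differentiable, and $J=(Dg)^T$. The standard Brownian motions $W^1,W^2$ are independent, and the matrices $\Sigma_1,\Sigma_2$ are bounded and locally Lipschitz.

Fix $L,G,\mu>0$ and $\rho\in[0,\infty]$. We write $(f,g)\in\cP=\cP(L,G,\mu,\rho)$ if $\nabla^2F$ is bounded and, for all $x$ and $y$,
\begin{equation}\label{class}
\|\nabla^2f\|\le L\ ,\quad \|J\|\le G\ ,\quad \nabla^2F\succeq\mu I\ ,\quad
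\nabla_x^2\ip{\nabla f(y)}{g(x)}\succeq-\rho I\ .
\end{equation}
The dimensions are arbitrary, and $f$ need not be convex. The last condition is void for $\rho=\infty$. It holds with $\rho=\mathrm{Lip}(f)\,\mathrm{Lip}(J)$, and it holds with $\rho=0$ if $f$ is nondecreasing in each variable and $g$ has convex components. We denote by $x^*$ the minimizer of $F$ and put $y^*=g(x^*)$.

\subsection{A critical ratio of the step sizes.}

Put $\lambda=\varepsilon/\eta$. After rescaling the Brownian motions, $(X_t,Y_t)=(x(t/\eta),y(t/\eta))$ solves
\begin{equation}\label{flow}
\left\{\begin{array}{l}
dY_t=\lambda\,(g(X_t)-Y_t)\,dt+\lambda\sqrt\eta\,\Sigma_1(X_t)\,dW^1_t\ ,\\
dX_t=-J(X_t)\nabla f(Y_t)\,dt+\sqrt\eta\,\Sigma_2(X_t,Y_t)\,dW^2_t\ .
\end{array}\right.
\end{equation}
Deleting the noise gives the \textit{unperturbed flow}
\begin{equation}\label{ode}
\dot y=\lambda\,(g(x)-y)\ ,\qquad \dot x=-J(x)\nabla f(y)\ .
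\end{equation}

Hu and Li let $\lambda\to\infty$. From an averaging principle and normal deviations they conclude that \eqref{original} is effective when $F$ is strongly convex. A large ratio is costly, since the noise in $Y$ grows with $\varepsilon$ while the speed of $x$ is proportional to $\eta$. We therefore ask: \textit{what is the least ratio for which this conclusion holds, and what can the flow do at smaller ratios?}

The linearization of \eqref{ode} at $(x^*,y^*)$ suggests an answer. After elimination of $y$, the deviation $\tilde x$ satisfies
$$\ddot{\tilde x}+(\lambda I+H_0)\dot{\tilde x}+\lambda\nabla^2F(x^*)\tilde x=0\ ,\qquad H_0=\nabla^2_x\ip{\nabla f(y^*)}{g(x)}\big|_{x=x^*}\ .$$
Since $H_0=\nabla^2F-J\nabla^2f\,J^T$ at the minimizer, the friction is positive whenever $\lambda$ exceeds
\begin{equation}\label{critical}
\lambda_*=\min\{\rho,\ LG^2-\mu\}\ .
\end{equation}
This gives no information away from the minimizer. Our first result (Proposition \ref{P1}) is that $\lambda>\lambda_*$ suffices globally: for every problem in $\cP$, every initial point and all $t\geq0$,
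\begin{equation}\label{main1}
\E\big(|X_t-x^*|^2+|Y_t-y^*|^2\big)\le Ce^{-ct}\big(|x_0-x^*|^2+|y_0-y^*|^2\big)+C\eta\ .
\end{equation}

The usual Lyapunov function for this system has the form $F(x)+c|g(x)-y|^2$ (see e.g. \cite{ALSET}). We use instead two functionals of the exponentially weighted past of $X$. The one that gives $\rho$ is related to the memory functionals of Levin and Nohel \cite{LN} and Dafermos \cite{Da}. The one that gives $LG^2-\mu$ expresses a small gain argument in the sense of Zames \cite{Za}.

\subsection{Arbitrary dynamics below the critical ratio.}

Let $0<\lambda<\lambda_*$, and let $U$ be any smooth vector field on a closed manifold $N$. We construct (Proposition \ref{P2}) a problem in $\cP$, with $f$ convex, for which \eqref{ode} has an exponentially attracting invariant manifold diffeomorphic to $S^1\times N$. The motion on it is exactly
\begin{equation}\label{main2}
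\dot\theta=\omega\ ,\qquad \dot p=\delta\,U(p)\ ,\qquad (\theta,p)\in S^1\times N\ ,
\end{equation}
for some $\omega,\delta>0$. If $N$ is a point, this is a stable limit cycle. If $U$ generates an Anosov flow, the attractor has positive entropy. Thus chaos occurs on strongly convex problems at ratios arbitrarily close to $\lambda_*$. Small non--degenerate noise does not restore convergence: from every initial point, including the minimizer,
\begin{equation}\label{main3}
\liminf_{T\to\infty}\frac1T\int_0^T\E|X_t-x^*|^2dt\ge c>0\ ,
\end{equation}
with $c$ independent of $\eta$ (Proposition \ref{P3}).

Realization theorems of this kind are known for competing species \cite{Sm}, potential wells \cite{Ta} and learning in matrix games \cite{AFP}. The difficulty here is to obtain an attractor while respecting all four constants in \eqref{class}, with an arbitrarily small margin $\lambda_*-\lambda$.

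\subsection{The algorithm and earlier work.}

System \eqref{original} models the stochastic compositional gradient descent (SCGD) algorithm of Wang, Fang and Liu \cite{WFL},
\begin{equation}\label{alg}
\left\{\begin{array}{l}
y_{k+1}=(1-\varepsilon_k)y_k+\varepsilon_kg_{w_k}(x_k)\ ,\\
x_{k+1}=x_k-\eta_k\,Dg_{w_k}(x_k)^T\nabla f_{v_k}(y_{k+1})\ .
\end{array}\right.
\end{equation}
Here $(w_k)$ and $(v_k)$ are independent i.i.d. sequences, $g=\E g_w$ and $f=\E f_v$. We assume that $\|Dg_w\|$, $\|\nabla^2f_v\|$, $|g_w(0)|$ and $|\nabla f_v(0)|$ are bounded by a deterministic constant, and we take deterministic steps $\varepsilon_k=\lambda\eta_k\le1$. Proposition \ref{P4} shows that $\lambda_*$ is also the critical ratio of \eqref{alg} for small steps.

The rates in \cite{WFL} use $\varepsilon_k/\eta_k\to\infty$. Methods with a bounded ratio were obtained in \cite{GRW,SCSC} by modifying the iteration. The closest results on the unmodified iteration are those of Chen, Sun and Yin \cite{ALSET} and Shen and Chen \cite{SC}. With suitably chosen steps of the same order, they obtain the rates $k^{-1/2}$ in the nonconvex case and $k^{-1}$ in the strongly convex case. Their conditions on the ratio are only sufficient. For instance, the rule in \cite[Theorem 1]{ALSET}, with one inner step, asks in our notation for a ratio above $2LG^2$. Our contribution is the exact range of ratios for which such rates hold, together with the description of what happens outside it. Since $\lambda_*\le\rho$, the required ratio stays bounded as $L\to\infty$ with $\rho$ fixed, even for nonconvex $f$. For convex monotone $f$ and convex $g$, a primal--dual analysis of the moving average is available \cite{WY}; it relies on the conjugate of $f$, which we do not use.

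For a strongly convex quadratic $f$, the flow \eqref{ode} is a gradient descent--ascent flow. In that setting, finite ratios that give local stability were studied in \cite{FR,LFDJ}, and spurious attractors in \cite{HMC}. Ha \cite{Ha} recently used a limit cycle to find the order of magnitude of the ratio needed globally in nonconvex--P\L{} games. These works do not cover \eqref{ode} for general $f$.

\medskip
\noindent\textbf{Organization.} Section \ref{S2} treats $\lambda>\lambda_*$ and Section \ref{S3} treats $\lambda<\lambda_*$. Section \ref{S4} transfers both results to the algorithm. Section \ref{S5} contains the nonconvex case and further remarks. Two constructions are deferred to the Appendix.

\medskip
\noindent\textbf{Notational Conventions.} We use the Euclidean norm $|\cdot|$, the real inner product $\ip{\cdot}{\cdot}$ and the operator norm $\|\cdot\|$, also on $\C^d=\R^{2d}$. The constants $c,C>0$ may depend on $\lambda$, on the problem and on the bounds for the noise. They never depend on time, on the initial point or on $\eta$. A dot over a function of the state denotes its derivative along the drift.

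\section{Ratios above $\lambda_*$: Global convergence.}\label{S2}

By translation we assume that $x^*=0$, $g(0)=0$ and $f(0)=0$. We record the past of $X$ in the probability measure
$$\nu_t=e^{-\lambda t}\delta_{x_0}+\int_0^t\lambda e^{-\lambda(t-s)}\delta_{X_s}\,ds\ .$$
For a compactly supported probability measure $\nu$ on $\R^n$, put
$$(z,\,q,\,M_1,\,M_2)=\int\big(a,\ g(a),\ |a|^2,\ |g(a)|^2\big)\,\nu(da)\ ,\qquad u=y-q\ .$$
With $\nu=\nu_t$, the enlarged state $(x,u,z,q,M_1,M_2)$ is a diffusion. Noise acts only on $x$ and $u$, and the drift is
\begin{equation}\label{drift}
\begin{gathered}
\dot x=B:=-J(x)\nabla f(q+u)\ ,\qquad \dot u=-\lambda u\ ,\\
(\dot z,\dot q,\dot M_1,\dot M_2)=\lambda\big(x-z,\ g(x)-q,\ |x|^2-M_1,\ |g(x)|^2-M_2\big)\ .
\end{gathered}
\end{equation}
All inequalities below concern states whose last four components are the moments of some $\nu$. Define
$$s_1=M_1-|z|^2\ ,\qquad s_2=M_2-|q|^2\ ,\qquad S=\int|x-a|^2\nu(da)=|x-z|^2+s_1\ ,$$
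and let $\Delta=B+\nabla F(x)$ be the error in the descent direction.

\begin{lemma}\label{L1}
We have $s_2\le G^2s_1$, $|g(x)-q|^2\le G^2S$ and $|\Delta|\le LG(|g(x)-q|+|u|)$. Moreover,
$$\dot s_1=\lambda(|x-z|^2-s_1)\ ,\quad \dot s_2=\lambda(|g(x)-q|^2-s_2)\ ,\quad \dot S=2\ip{B}{x-z}-\lambda S\ .$$
\end{lemma}

\begin{proof}
The first bound follows from $2s_2=\iint|g(a)-g(a')|^2\nu(da)\nu(da')$ and the analogous formula for $s_1$. The second is Jensen's inequality. The third holds because $\Delta=J(x)(\nabla f(g(x))-\nabla f(q+u))$. By \eqref{drift},
$$\dot s_1=\lambda\big(|x|^2-M_1-2\ip{z}{x-z}\big)=\lambda(|x-z|^2-s_1)\ ,$$
and $s_2$ is treated in the same way. Adding the derivative $2\ip{B}{x-z}-2\lambda|x-z|^2$ of $|x-z|^2$ gives $\dot S$.
\end{proof}

Each of the next two lemmas provides a function $\cV$ such that
\begin{equation}\label{V}
cS\le\cV\le C(|x|^2+S)\ ,\qquad \dot\cV\le-cS+C|u|^2\ .
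\end{equation}

\begin{lemma}\label{L2}
If $\lambda>\rho$, then $\cV=f(q)+\frac\lambda2S$ satisfies \eqref{V}.
\end{lemma}

\begin{proof}
Let $p$ be any value of $\nabla f$ and let $x'\in\R^n$. The last condition in \eqref{class} gives
$$\ip{p}{g(a)-g(x')}\ge\ip{J(x')p}{a-x'}-\frac\rho2|a-x'|^2\ .$$
Integration against $\nu$ yields
\begin{equation}\label{weak}
\ip{p}{q-g(x')}\ge\ip{J(x')p}{z-x'}-\frac\rho2\big(|x'-z|^2+s_1\big)\ .
\end{equation}
By the mean value theorem, $f(q)-F(z)=\ip{p}{q-g(z)}$ for some value $p$ of $\nabla f$. Hence \eqref{weak} with $x'=z$ gives $f(q)\ge F(z)-\frac\rho2s_1$. As $F\ge0$, we get $\cV\ge\frac{\lambda-\rho}2S$. Next, $f+\frac L2|\cdot|^2$ is convex, so
$$f(q)\le\int F\,d\nu+\frac L2s_2\le CM_1\le C(|x|^2+S)\ .$$
Finally, we use \eqref{weak} with $x'=x$ and $p=\nabla f(q)$:
\begin{align*}
\dot\cV&=\lambda\ip{p}{g(x)-q}+\lambda\ip{B}{x-z}-\frac{\lambda^2}2S\\
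&\le\lambda\ip{B+J(x)p}{x-z}-\frac{\lambda(\lambda-\rho)}2S\ .
\end{align*}
The first term on the right is at most $\lambda LG|u|\sqrt S$, and Young's inequality completes the proof.
\end{proof}

\begin{lemma}\label{L3}
Suppose that $\ell:=\lambda+\mu>LG^2$. Choose $A>L^2G^2/\ell$ and $A'$ such that $AG^2<A'<\ell$. Then
$$\cV=|x-z|^2+\frac\mu\lambda|z|^2+\frac{2F(x)-\mu|x|^2}{\ell}+\frac{A's_1-As_2}{\lambda}$$
satisfies \eqref{V}.
\end{lemma}

\begin{proof}
The numbers $A,A'$ exist because $L^2G^4<\ell^2$. The bounds on $\cV$ follow from $0\le2F-\mu|x|^2\le C|x|^2$ and
$$(A'-AG^2)s_1\le A's_1-As_2\le A's_1\ .$$
The first two terms of $\cV$ have total derivative
$$2\ip{x-z}{B+\mu x}-2\ell|x-z|^2\le\frac1\ell|B+\mu x|^2-\ell|x-z|^2\ .$$
The third has derivative $\frac2\ell\ip{\nabla F-\mu x}{B}$. Since $|\nabla F(x)|\ge\mu|x|$,
$$|B+\mu x|^2+2\ip{\nabla F-\mu x}{B}=|\Delta|^2-|\nabla F|^2+\mu^2|x|^2\le|\Delta|^2\ .$$
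Applying Lemma \ref{L1} to $\Delta$ and to the fourth term, we obtain
\begin{align*}
\dot\cV\le{}&\frac{L^2G^2}{\ell}\big(|g(x)-q|+|u|\big)^2-A|g(x)-q|^2\\
&-(\ell-A')|x-z|^2-(A'-AG^2)s_1\ .
\end{align*}
By the choice of $A$, the first line is at most $C|u|^2$. The second is at most $-cS$.
\end{proof}

\begin{proposition}\label{P1}
Let $(f,g)\in\cP$ and $\lambda>\lambda_*$. There are $c,C>0$ such that the solution of \eqref{flow} satisfies \eqref{main1} for all $\eta>0$, $t\ge0$ and $(x_0,y_0)$.
\end{proposition}

\begin{proof}
One of Lemmas \ref{L2} and \ref{L3} applies. By Lemma \ref{L1},
$$\dot F=-|\nabla F|^2+\ip{\nabla F}{\Delta}\le-\tfrac12|\nabla F|^2+C(S+|u|^2)\ .$$
Put $\cW=\cV+\kappa F(x)+K|u|^2$, with $\kappa>0$ small and $K$ large. Then
\begin{equation}\label{W0}
\dot\cW\le-c\big(|\nabla F(x)|^2+S+|u|^2\big)\ .
\end{equation}
Let $\cN=|x|^2+S+|u|^2$. Strong convexity and Lemma \ref{L1} give
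\begin{equation}\label{W}
c\,\cN\le\cW\le C\cN\ ,\qquad\dot\cW\le-c\,\cW\ ,\qquad |y|^2+|z|^2+|q|^2\le C\cN\ .
\end{equation}
As a function of the enlarged state, $\cW$ has bounded second derivatives. The coefficients of \eqref{flow} are locally Lipschitz and grow at most linearly, so the solution is global and has all moments on bounded time intervals. It\^o's formula now gives
$$\frac{d}{dt}\E\cW\le-c\,\E\cW+C\eta\ .$$
Initially $\cN=|x_0|^2+|y_0-g(x_0)|^2$, and \eqref{main1} follows from \eqref{W}.
\end{proof}

\section{Ratios below $\lambda_*$: Universality.}\label{S3}

Throughout this section $0<\lambda<\lambda_*$, and $U$ is a smooth vector field on a compact smooth manifold $N$ without boundary. Replacing $(f,g)$ by $(f(\cdot/\sqrt L),\sqrt L\,g)$ and $y$ by $\sqrt L\,y$ changes $(L,G)$ to $(1,\sqrt L\,G)$ and preserves $F$, $\rho$ and the motion of $x$. We may therefore assume that $L=1$. Fix $\mu_1>\mu$ with $\lambda+\mu_1<G^2$, and put $\omega=\sqrt{\lambda\mu_1}$.

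By Whitney's theorem we can regard $N$ as a submanifold of an open hemisphere of the unit sphere in some $\R^d$. Identify $\R^n$, $n=2d$, with $\C^d$, and let
$$\cM=\{e^{i\theta}p:\ \theta\in S^1,\ p\in N\}\ .$$
Since $N$ has no antipodal points, $\cM$ is an embedded copy of $S^1\times N$ in the unit sphere of $\C^d$. Let $\pi$ be the nearest point projection onto $\cM$, which is smooth near $\cM$. Put $\widetilde U(e^{i\theta}p)=e^{i\theta}U(p)$.

Lemma \ref{A1} provides a smooth vector field $\Theta$ on $\C^d$, supported in $\{|x|\le2\}$, and a number $\beta>0$ with the following properties:
\begin{itemize}
\item[(T1)] $\Theta(e^{i\theta}x)=e^{i\theta}\Theta(x)$, and $\Theta(x)=x$ near $0$;
\item[(T2)] $\Theta(x)=\widetilde U(\pi(x))-\beta(x-\pi(x))$ near $\cM$;
\item[(T3)] the symmetric part $Q_x$ of the bilinear form $\ip{D\Theta(x)\,\cdot}{\cdot}$ satisfies $Q_x(\xi,\xi)+Q_x(i\xi,i\xi)\le-2|\xi|^2$ for $x\in\cM$ and $\xi\in\C^d$.
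\end{itemize}
For small $\delta>0$ set
$$V(x)=i\omega x+\delta\Theta(x)\ ,\qquad h(x)=-\frac\lambda2|x|^2-\ip{x}{V(x)}\ .$$
Write $y=(y^1,y^2,y^3)\in\C^d\times\R\times\R$. Lemma \ref{A2} provides a smooth pair $(f,g)\in\cP$, with $f$ convex and $(x^*,y^*)=0$, such that
\begin{equation}\label{core}
\begin{aligned}
g(x)&=(g_1,g_2,g_3)(x)=\Big(\sqrt\lambda\,x+\frac{V(x)}{\sqrt\lambda},\ \frac{h(x)}b,\ 0\Big)&&\text{for }|x|<3\ ,\\
f(y)&=\tfrac12|y^1|^2+b\,y^2+f_3(y^3)&&\text{for }|y^1|<3G\ .
\end{aligned}
\end{equation}
Here $b>0$ is a constant, and $f_3$ plays no part in this region. The objective is $F=|V|^2/(2\lambda)$ for $|x|<3$, a small perturbation of $\mu_1|x|^2/2$. Encoding a vector field through its squared length recalls Ma\~n\'e's Lagrangian $\frac12|\dot x-V(x)|^2$ \cite{Ma}. The reason for \eqref{core} is the following identity.

\begin{lemma}\label{L4}
Let $\xi=y^1-\sqrt\lambda\,x$. In the region $|x|<3$, $|y^1|<3G$, the flow \eqref{ode} satisfies
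\begin{equation}\label{reduced}
\dot x=V(x)-Dg_1(x)^T\xi\ ,\qquad \dot\xi=DV(x)^T\xi=-i\omega\xi+\delta D\Theta(x)^T\xi\ .
\end{equation}
\end{lemma}

\begin{proof}
We have $\dot x=-Dg_1^Ty^1-\nabla h$ and $\sqrt\lambda\,Dg_1^T=\lambda I+DV^T$. Also
$$-\nabla h=\lambda x+DV^Tx+V=\sqrt\lambda\,Dg_1^Tx+V\ ,$$
which gives the first equation. Consequently,
\[\dot\xi=\lambda(g_1-y^1)-\sqrt\lambda\,\dot x=\sqrt\lambda\,V-\lambda\xi-\sqrt\lambda\,V+(\lambda I+DV^T)\xi=DV^T\xi\ .\qedhere\]
\end{proof}

Thus $\{\xi=0\}$ is invariant and carries the field $V$. The transverse variable $\xi$ is driven by the transpose of $DV$, so one might expect any expansion in the flow of $V$ to make this set unstable. The rotation prevents this. The variables $x$ and $\xi$ turn in opposite directions, and only the combination in (T3) survives averaging. To make this precise, let
$$\cA=\Big\{(x,y):\ x\in\cM,\ y=\Big(\sqrt\lambda\,x,\ -\frac{\lambda}{2b},\ 0\Big)\Big\}\ .$$

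\begin{lemma}\label{L5}
If $\delta$ is small enough, there is a smooth function $\Lambda$ on a neighborhood of $\cA$ such that
$$c\dist(\cdot,\cA)^2\le\Lambda\le C\dist(\cdot,\cA)^2\ ,\qquad\dot\Lambda\le-c\Lambda\ .$$
\end{lemma}

\begin{proof}
By (T1),
$$Q_{e^{i\omega t}x}(e^{-i\omega t}\xi,\,ie^{-i\omega t}\xi)=Q_x(e^{-2i\omega t}\xi,\,ie^{-2i\omega t}\xi)\ .$$
Hence the derivative of $Q_x(\xi,i\xi)$ along the field $(i\omega x,-i\omega\xi)$ is $2\omega[Q_x(\xi,\xi)-Q_x(i\xi,i\xi)]$. The field \eqref{reduced} differs from this one by $\mathcal{O}(\delta+|\xi|)$ in the first component and by $\mathcal{O}(\delta|\xi|)$ in the second. The derivative of $|\xi|^2$ along \eqref{reduced} is $2\delta Q_x(\xi,\xi)$. Therefore the function
$$R=|\xi|^2-\frac{\delta}{2\omega}Q_x(\xi,i\xi)$$
satisfies
$$\dot R=\delta\big[Q_x(\xi,\xi)+Q_x(i\xi,i\xi)\big]+\mathcal{O}\big(\delta(\delta+|\xi|)|\xi|^2\big)\ ,$$
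where the implied constant depends only on $\Theta$, $\omega$ and $G$. By (T3) we can fix $\delta$ so small that, near $\cA$,
$$\tfrac12|\xi|^2\le R\le2|\xi|^2\ ,\qquad\dot R\le-\delta|\xi|^2\ .$$

Let $R_1=|x-\pi(x)|^2$. This function is invariant under $x\mapsto e^{i\theta}x$, and its gradient $2(x-\pi(x))$ is normal to $\cM$ at $\pi(x)$. So (T2) and \eqref{reduced} give
$$\dot R_1\le-2\beta\delta R_1+2G\sqrt{R_1}\,|\xi|\le-\beta\delta R_1+C|\xi|^2\ .$$
On $\cM$ the field $V$ is tangent to the unit sphere, so $h=-\lambda/2$ there. Thus $|g_2(x)+\frac\lambda{2b}|^2\le G^2R_1$, and $R_2=|y^2+\frac\lambda{2b}|^2+|y^3|^2$ satisfies
$$\dot R_2\le-\lambda R_2+\lambda G^2R_1\ .$$
We take $\Lambda=KR+R_1+\kappa R_2$, with $K$ large and $\kappa>0$ small.
\end{proof}

\begin{proposition}\label{P2}
Let $0<\lambda<\lambda_*$, and let $U$ be a smooth vector field on a closed manifold $N$. There is a smooth pair $(f,g)\in\cP$, with $f$ convex, for which \eqref{ode} has a locally exponentially attracting invariant manifold $\cA\subset\{|x-x^*|=1\}$. The flow on $\cA$ is smoothly conjugate to \eqref{main2} for some $\omega,\delta>0$.
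\end{proposition}

\begin{proof}
On $\cA$ we have $\xi=0$, $\dot x=V(x)$ and $\dot y^2=\dot y^3=0$. By (T2), $V(e^{i\theta}p)=e^{i\theta}(i\omega p+\delta U(p))$. Together with Lemma \ref{L4}, this proves invariance and \eqref{main2}. Attraction follows from Lemma \ref{L5}.
\end{proof}

We now restore the noise.

\begin{proposition}\label{P3}
Consider \eqref{flow} for the problem constructed in Proposition \ref{P2}.

{\rm(i)} For each neighborhood of $\cA$ there are $c,C>0$ such that a solution started on $\cA$ leaves this neighborhood before time $e^{c/\eta}$ with probability at most $Ce^{-c/\eta}$.

{\rm(ii)} If $\inf\operatorname{tr}(\Sigma_2\Sigma_2^T)>0$, there are $c,\bar\eta>0$ such that \eqref{main3} holds for all $0<\eta\le\bar\eta$ and every initial point.
\end{proposition}

\begin{proof}
Let $\cL$ be the generator of \eqref{flow}, and put $\Gamma(\phi)=\eta|\Sigma_2^T\nabla_x\phi|^2+\lambda^2\eta|\Sigma_1^T\nabla_y\phi|^2$. Then $\cL\psi(\phi)=\psi'(\phi)\cL\phi+\frac12\psi''(\phi)\Gamma(\phi)$.

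(i) For small $r>0$, the set $\{\Lambda\le r\}$ is a compact subset of the given neighborhood. On it, $\cL\Lambda\le-c\Lambda+C\eta$ and $\Gamma(\Lambda)\le C\eta\Lambda$. For a small fixed $a>0$ it follows that
$$\cL e^{a\Lambda/\eta}\le a\,e^{a\Lambda/\eta}\Big(C-\frac{c\Lambda}{2\eta}\Big)\le C'\ .$$
By Dynkin's formula, $\Lambda$ reaches $r$ before time $T$ with probability at most $(1+C'T)e^{-ar/\eta}$. Take $T=e^{ar/(2\eta)}$.

(ii) Near $x=0$ we have $V(x)=(i\omega+\delta)x$. Let $\Pi=|x|^2+(G/\delta)^2|\xi|^2$. If $r>0$ is small, then on $\{\Pi\le2r\}$ equation \eqref{reduced} gives
$$\dot\Pi\ge2\delta\Pi-2G|x||\xi|\ge\delta\Pi\ .$$
Also $\Pi$ is convex and $\nabla_x^2\Pi\succeq2I$. On this set we therefore have $\cL\Pi\ge\delta\Pi+a_1\eta$ and $\Gamma(\Pi)\le a_2\eta\Pi$, with constants $a_1,a_2>0$.

Let $\chi$ be smooth and nonincreasing, equal to $1$ on $[0,r]$ and to $0$ on $[2r,\infty)$. Put $K=a_2/\delta$, and let $\psi$ be a primitive of $\chi(s)/(s+K\eta)$. Then, everywhere,
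$$\cL\psi(\Pi)\ge\chi(\Pi)\,\frac{\frac\delta2\Pi+a_1\eta}{\Pi+K\eta}-\frac{a_2\eta}{2}\sup|\chi'|\ge c\,\mathbf{1}_{\{\Pi\le r\}}-C\eta\ .$$
Since $\psi$ is bounded on $[0,\infty)$ for each $\eta$, Dynkin's formula yields
$$\limsup_{T\to\infty}\frac1T\int_0^T\PP\big(\Pi(X_t,Y_t)\le r\big)\,dt\le C\eta\ .$$
As $\Pi\le C(|x|^2+|y|^2)$, the lower limit of the time averages of $\E(|X_t|^2+|Y_t|^2)$ is at least a positive constant for all small $\eta$. Finally, $g(0)=0$ gives
$$\frac d{dt}\E|Y_t|^2\le\lambda G^2\E|X_t|^2-\lambda\E|Y_t|^2+C\eta\ ,$$
so that $\int_0^T\E|Y_t|^2dt\le G^2\int_0^T\E|X_t|^2dt+|y_0|^2/\lambda+C\eta T$. This proves \eqref{main3}.
\end{proof}

\section{From the flow to SCGD: The same critical ratio.}\label{S4}

We apply the functions $\cW$ and $\Lambda$ directly to \eqref{alg}, so no diffusion approximation is needed. Let $\E_k$ denote expectation given the first $k$ steps, and let $r_k=1+|x_k|+|y_k|$. The assumptions on the samples give
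\begin{equation}\label{steps}
\begin{gathered}
|x_{k+1}-x_k|+|y_{k+1}-y_k|\le C\eta_kr_k\ ,\qquad \E_k(y_{k+1}-y_k)=\lambda\eta_k(g(x_k)-y_k)\ ,\\
\big|\E_k(x_{k+1}-x_k)+\eta_kJ(x_k)\nabla f(y_k)\big|\le C\eta_k^2r_k\ .
\end{gathered}
\end{equation}
For the last bound, replace $\nabla f_{v_k}(y_{k+1})$ by $\nabla f_{v_k}(y_k)$, which changes it by at most $C\eta_kr_k$, and use the independence of $w_k$ and $v_k$. Part (ii) below is a quantitative instance of the known principle that stochastic approximations can be trapped by attractors \cite{Be}.

\begin{proposition}\label{P4}
{\rm(i)} Let $(f,g)\in\cP$ and $\lambda>\lambda_*$, and put $e_k=\E(|x_k-x^*|^2+|y_k-y^*|^2)$. There are $c,C,\bar\eta>0$ such that, for a constant step $\eta\le\bar\eta$,
$$e_k\le Ce^{-c\eta k}e_0+C\eta\ .$$
If $\eta_k=a/(k+k_0)\le\bar\eta$ with $a\ge2/c$, then $e_k=\mathcal{O}(1/k)$.

{\rm(ii)} Let $0<\lambda<\lambda_*$, and let $(f,g)$ and $\cA$ be those constructed in Proposition \ref{P2}. If $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$, then
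$$\PP\big(\dist((x_k,y_k),\cA)\to0\big)\ge1-C\dist((x_0,y_0),\cA)^2-C\sum_k\eta_k^2\ .$$
On this event $|x_k-x^*|\to1$.
\end{proposition}

\begin{proof}
(i) Normalize as in Section \ref{S2}. Define the enlarged state by means of $\nu_0=\delta_{x_0}$ and $\nu_{k+1}=(1-\varepsilon_k)\nu_k+\varepsilon_k\delta_{x_k}$. The increments of $z,q,M_1,M_2$ and the conditional mean increment of $u$ are exactly $\eta_k$ times the drift \eqref{drift}. By \eqref{steps} and \eqref{W}, the same holds for the conditional mean increment of $x$, up to an error $C\eta_k^2(1+\cN_k)^{1/2}$. The increments of $x,u,z,q$ are at most $C\eta_k(1+\cN_k)^{1/2}$.

The function $\cW$ is the sum of a linear function of $(M_1,M_2)$ and a function of $(x,u,z,q)$ with bounded Hessian, and $|\nabla_x\cW|^2\le C\cN$. Taylor's formula therefore gives
$$\E_k\cW_{k+1}\le\cW_k+\eta_k\dot\cW_k+C\eta_k^2(1+\cN_k)\le(1-c\eta_k)\cW_k+C\eta_k^2$$
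for $\eta_k\le\bar\eta$. Both claims follow by induction and \eqref{W}.

(ii) Take $r>0$ so small that $\{\Lambda\le r\}$ is a compact subset of the neighborhood in Lemma \ref{L5}. Let $\psi$ be smooth, with $\psi(0)=0$, $\psi'>0$ on $[0,r)$ and $\psi=1$ on $[r,\infty)$. Extend $\Phi=\psi(\Lambda)$ by $1$ and $\Psi=\psi'(\Lambda)\Lambda$ by $0$ outside this compact set. Then
$$\E_k\Phi_{k+1}\le\Phi_k-c\eta_k\Psi_k+C\eta_k^2\ .$$
Inside the set this follows from \eqref{steps}, Taylor's formula and Lemma \ref{L5}. Outside, it holds because $\Phi\le1$.

Hence $\Phi_k+c\sum_{j<k}\eta_j\Psi_j+C\sum_{j\ge k}\eta_j^2$ is a nonnegative supermartingale. Almost surely, $\Phi_k$ converges and $\sum\eta_k\Psi_k<\infty$. Since $\sum\eta_k=\infty$, the limit is $0$ or $1$. By Fatou's lemma it equals $1$ with probability at most $\Phi_0+C\sum\eta_k^2$. It remains to note that $\Phi\le C\dist(\cdot,\cA)^2$.
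\end{proof}

\section{Remarks and extensions.}\label{S5}

(a) Suppose that $F$ is not assumed convex, but is bounded below, and keep the other assumptions. The critical ratio is then $\min\{\rho,LG^2\}$. Indeed, normalize $\inf F=0$ and put $\mu=0$. Above this ratio, the proofs in Section \ref{S2} still give $\cW\ge0$ and \eqref{W0}. By It\^o's formula,
$$\frac1T\int_0^T\E|\nabla F(X_t)|^2dt\le\frac{C\,\cW_0}{T}+C\eta\ .$$
Below this ratio such a bound fails, by Proposition \ref{P3}(ii) applied with a sufficiently small $\mu>0$.

For the algorithm, assume in addition that $\nabla f_v$ and $g_w-g$ are uniformly bounded. Then the estimates of the increments and of $\nabla_x\cW$ in the proof of Proposition \ref{P4}(i) hold with $|\nabla F|^2+S+|u|^2$ in place of $\cN$. For a small constant step, \eqref{W0} gives
$$\frac1k\sum_{j<k}\E|\nabla F(x_j)|^2\le\frac{C\,\cW_0}{\eta k}+C\eta\ .$$
Thus the rate $k^{-1/2}$ of \cite{ALSET} holds at every ratio above $\min\{\rho,LG^2\}$.

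(b) Lemma \ref{L2} uses the last condition in \eqref{class} only for $y$ in the convex hull of $g(\R^n)$. The results for $\lambda>\lambda_*$ therefore hold under this weaker condition. The examples of Section \ref{S3} satisfy the condition for all $y$ and have $f$ convex. In particular, assuming that the outer function is convex does not lower the critical ratio.

(c) The number $\lambda_*$ is a threshold for the class $\cP$, and an individual problem may converge at smaller ratios. Our constants depend on $\lambda$, and we make no claim at $\lambda=\lambda_*$.

\appendix

\section{Two constructions.}

We use the notation of Section \ref{S3}. In particular $L=1$.

\begin{lemma}\label{A1}
There are $\beta>0$ and a smooth vector field $\Theta$, supported in $\{|x|\le2\}$, that satisfy {\rm(T1)--(T3)}.
\end{lemma}

\begin{proof}
Let $\beta_0=\sup_{\cM}\|D(\widetilde U\circ\pi)\|$ and $\beta=2\beta_0+2$. Multiply the field in (T2) by a cutoff that depends on $\dist(x,\cM)$, multiply the field $x$ by a cutoff that depends on $|x|$, and add the results. We choose the two supports small and disjoint. Since $\pi$ and $\widetilde U$ commute with multiplication by $e^{i\theta}$, properties (T1) and (T2) hold.

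The tangent space of $\cM$ at $x=e^{i\theta}p$ is $T=e^{i\theta}(i\R p\oplus T_pN)$. It is orthogonal to $iT=e^{i\theta}(\R p\oplus iT_pN)$, because $T_pN\subset\R^d$ is orthogonal to $p$. The orthogonal projection $P=D\pi(x)$ onto $T$ therefore satisfies $|P\xi|^2+|P(i\xi)|^2\le|\xi|^2$. As $D\Theta(x)=D(\widetilde U\circ\pi)(x)-\beta(I-P)$, we obtain
\[Q_x(\xi,\xi)+Q_x(i\xi,i\xi)\le(2\beta_0-\beta)|\xi|^2=-2|\xi|^2\ .\qedhere\]
\end{proof}

The second lemma extends \eqref{core} to the whole space within the class $\cP$.

\begin{lemma}\label{A2}
For every sufficiently small $\delta>0$ there is a smooth pair $(f,g)\in\cP(1,G,\mu,\rho)$ satisfying \eqref{core}, with $f$ convex, $(x^*,y^*)=0$, and $F=|V|^2/(2\lambda)$ for $|x|<3$.
\end{lemma}

\begin{proof}
We use three auxiliary functions.
\begin{itemize}
\item For $a>0$, let $H_a$ be a smooth Lipschitz function with $0\preceq\nabla^2H_a\preceq I$ and $H_a(x)=|x|^2/2$ for $|x|\le a$. One can take a radial function whose second radial derivative is a cutoff.
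\item Let $\varphi$ be smooth and compactly supported in $[0,\infty)$, with $|\varphi'|\le1$ and $\varphi(s)=s$ on $[0,1]$. For $r\ge3$ put $T_r(x)=r\varphi(|x|/r)\,x/|x|$. Then $T_r(x)=x$ for $|x|\le r$, $\|DT_r\|\le1$ and $\|D^2T_r\|\le C/r$.
\item Let $\sigma$ be smooth and convex, with $\sigma=0$ on $(-\infty,0]$ and $\sigma'=1$ on $[1,\infty)$.
\end{itemize}
In this proof $C$ is independent of $r$ and $\delta\le1$. Put $\gamma=\sqrt\lambda+i\sqrt{\mu_1}$, so that $|\gamma|^2=\lambda+\mu_1<G^2$, and let
$$g_1=\gamma T_r+\frac{\delta}{\sqrt\lambda}\Theta\ ,\qquad E=\frac{|V|^2-\omega^2|x|^2}{2\lambda}\ .$$
Both functions vanish outside a ball of some radius $r'\ge r$, and
\begin{equation}\label{small}
\|Dg_1\|\le|\gamma|+C\delta\ ,\qquad\|D^2g_1\|\le C(\delta+1/r)\ ,\qquad\|\nabla^2E\|\le C\delta\ .
\end{equation}
Next let
$$g_3(x)=|\gamma|\,\sigma(|x|-r')\ ,\qquad f_3(s)=\int_0^s\sigma\ .$$
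The function $f_3\circ g_3$ is smooth and convex, and vanishes for $|x|\le r'$. Its radial and tangential Hessian eigenvalues tend to $|\gamma|^2>\mu_1$ at infinity. So its Hessian is bounded, and is at least $\mu_1I$ outside a ball of some radius $r''\ge r'$. The function
$$\bar h=\mu_1H_{r''}+E-H_{3G}\circ g_1$$
is Lipschitz. Define
$$g=(g_1,\ \bar h/b,\ g_3)\ ,\qquad f(y)=H_{3G}(y^1)+b\,y^2+f_3(y^3)\ .$$

We check the four conditions in \eqref{class}. First, $0\preceq\nabla^2f\preceq I$. Second, at each point one of $Dg_1$ and $Dg_3$ vanishes, so
$$\|Dg\|^2\le(|\gamma|+C\delta)^2+\mathrm{Lip}(\bar h)^2/b^2\ .$$
This is at most $G^2$ if $\delta$ is small and $b$, which is chosen last, is large. Third,
$$F=\mu_1H_{r''}+f_3\circ g_3+E$$
has a bounded Hessian, which is at least $(\mu_1-C\delta)I\succeq\mu I$ for small $\delta$. Fourth,
$$\ip{\nabla f(y)}{g(x)}=\ip{\nabla H_{3G}(y^1)}{g_1(x)}+\bar h(x)+\sigma(y^3)g_3(x)\ .$$
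The last term is convex in $x$. For $|x|>r'$ the first two terms reduce to $\mu_1H_{r''}$, whose Hessian is nonnegative. For $|x|\le r'$, by \eqref{small} and the boundedness of $\nabla H_{3G}$, their Hessian is at least
$$\big(\mu_1-|\gamma|^2-C(\delta+1/r)\big)I=-\big(\lambda+C(\delta+1/r)\big)I\ .$$
Since $\lambda<\rho$, this is at least $-\rho I$ for $r$ large and $\delta$ small. Hence $(f,g)\in\cP$.

For $|x|<3$ we have $g_1=\sqrt\lambda\,x+V/\sqrt\lambda$, $|g_1|\le G|x|<3G$ and $g_3=0$. There $F=|V|^2/(2\lambda)$ and $\bar h=F-\frac12|g_1|^2=h$, which proves \eqref{core}. Finally, $V(0)=0$ gives $x^*=0$ and $g(0)=0$.
\end{proof}

\end{document}
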